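\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Tracks}{\operatorname{Tracks}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
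\newcommand{\ab}{\mathrm{ab}}

\title{Composable Entropies for Paths and Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two independent random paths are concatenated, one would like to compute the entropy of the whole from the entropies of the pieces. We ask which proper scoring rules allow this. Forecasts are finitely supported laws of unparametrized paths in $\R^n$, and entropies are normalized to vanish on point forecasts. For $n=1$ the untruncated signature entropy of Bonnier and Oberhauser obeys such a composition law and is strictly concave. For $n\ge2$ we prove that no strictly proper rule obeys any composition law. We then find all composable entropies that see more than the total increment, assuming continuity in the path and that two pieces of non-maximal entropy never combine to maximal entropy. They are given by an explicit formula in which the order of events enters through a single development into the quaternions. The additive entropies that are continuous in the path see only the increment and have a L\'evy--Khintchine representation. The dichotomy between commutative and quaternionic behaviour holds, under the same condition on maximal entropy, on every group.
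\end{abstract}

\section{Introduction}
Every proper scoring rule has an entropy, the expected loss of an honest forecaster; see \cite{Dawid,GR,WZ}. Bonnier and Oberhauser \cite{BO} brought this framework to \emph{tracks}, that is, paths with their parametrization forgotten. Tracks form a non-commutative group under concatenation, and the aim of \cite{BO} is to obtain entropies that are compatible with this group. Their entropies do not change when a known track is attached on one side. This article is about what can be achieved when both tracks are random.

\paragraph{Adding up Uncertainty.}
Much of the usefulness of the variance comes from the fact that it adds up over independent periods. The weakest version of this property for independent random tracks $X,Y$ is that
\begin{equation}\label{eq:comp}
H(X\star Y)=F\big(H(X),H(Y)\big)
\end{equation}
for some function $F$. We then call $H$ \emph{composable}. There is reason to hope for such a law. In dimension one, the entropy of \cite{BO} with the untruncated squared norm as loss is strictly concave and satisfies \eqref{eq:comp} with $F(r,r')=r+r'+rr'$. We ask whether this construction, or any other, can do the same in higher dimension, where the order of events matters.

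\paragraph{Increments or Quaternions.}
By an entropy we mean a non-negative concave function of a finitely supported forecast that is continuous in the weights and vanishes on point forecasts. Every real-valued proper scoring rule gives one after normalization. We assume no differentiability of $H$ and no regularity of $F$. For tracks in $\R^n$ with $n\geq2$ we prove the following.
\begin{enumerate}
\item No strictly proper scoring rule has a composable entropy (Corollary~\ref{cor:nogo}). A composable entropy that does not attain its supremum is unchanged when the increments of each time series in the forecast are shuffled (Theorem~\ref{thm:group}).
\item Let $H$ be composable and continuous in the path, and suppose that two pieces of non-maximal entropy never combine to maximal entropy. Then either $H$ depends only on the law of the total increment $\Delta X$, or $H$ is a strictly decreasing function of
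\[
\frac{\big|\E\big[e^{\langle\bar\theta,\Delta X\rangle}\,U(X)\big]\big|}
{\exp\int\log\E\big[e^{\langle\theta,\Delta X\rangle}\big]\,\Pi(d\theta)} .
\]
Here $U$ is one development of the track into the unit quaternions, and $\Pi$ is a probability measure with mean $\bar\theta$ (Theorem~\ref{thm:tracks}). The second case does occur. It is compatible with rotation invariance exactly when $n$ is $2$ or $3$ (Corollary~\ref{cor:rot}).
\item The additive entropies that are continuous in the path are exactly the mixtures of variances and centred cumulant generating functions of $\Delta X$ (Theorem~\ref{thm:tracks}).
\end{enumerate}
So under the assumptions of the second item, the only information beyond the increment that a composition law tolerates is one element of $SU(2)$. For planar tracks, the model case is the orientation of a ball rolled along the track.

\paragraph{Where the Quaternions Come From.}
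After a change of scale, a composable entropy is additive with values in $[0,\infty]$. Additivity lets us attach a random walk on both sides of a forecast and subtract its entropy afterwards. With concavity, this produces a seminorm on perturbations of the forecast for which conjugation is an isometry. Liouville's theorem then shows that the entropy ignores commutators, unless one of the attached walks has infinite entropy. In that case the forecasts of infinite entropy span an ideal of the group algebra, and the quotient turns out to be a real division algebra.

\paragraph{Outline.}
Section~\ref{sec:scoring} defines composable entropies and makes them additive. Section~\ref{sec:tracks} collects facts about tracks and constructs the quaternionic entropies. Section~\ref{sec:comm} contains the analytic core. Section~\ref{sec:groups} proves the dichotomy on an arbitrary group, Section~\ref{sec:vectors} treats additive functionals of random vectors, and Section~\ref{sec:main} combines the two. Appendix~\ref{app} states the classical theorems that we use.

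\subsection{Related Work}
Composability is a standard axiom for entropies of probability vectors, where independent systems are combined by the product measure \cite{Tempesta}. Enciso and Tempesta \cite{ET} show that, under smoothness assumptions, it singles out the Tsallis family among entropies of trace form. Here forecasts are combined by convolution, which forgets where the first piece ends, and no functional form is assumed.

Statistics that are additive under convolution have been studied mainly on the line. Mattner \cite{Mattner} characterizes cumulants by additivity and continuity. The closest result to Section~\ref{sec:vectors} is that of Mu, Pomatto, Strack and Tamuz \cite{MPST}: additive statistics that are monotone in stochastic dominance are mixtures of normalized cumulant generating functions. Whitmeyer treats random vectors \cite{W1} and the convex order \cite{W2}. Our hypothesis is concavity under mixing instead of monotonicity, and our main concern is the non-commutative case. The device of attaching an independent variable and cancelling it is used in \cite{MPST} and developed abstractly in \cite{Fritz}. Its connection with P\'olya's theorem on positive polynomials appears in \cite{Handelman}.

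The closest non-commutative result that we know is the theorem of Polymath \cite{Polymath} that homogeneous length functions on a group factor through its abelianization. Our proof is different, and our conclusion has a non-abelian alternative. Section~\ref{sec:comm} borrows from Gelfand's theorem that an isometry with spectrum $\{1\}$ is the identity \cite{Gelfand}, from Rosenblum's proof of Fuglede's theorem \cite{Rosenblum}, and from Kaplansky's principle that real spectra force commutativity \cite{Kaplansky}. Unitary developments were introduced as characteristic functions of random paths in \cite{CL} and used as losses in \cite{LLN}. The simplest quaternionic entropy below is the variance of such a development. The new point is that composability forces the quaternionic form.

\section{Proper Scoring Rules and Composable Entropies}\label{sec:scoring}
Let $G$ be a group and $A=\R[G]$ its real group algebra, that is, the finitely supported signed measures under convolution. We identify $x\in G$ with its point mass and write $1$ for the unit. Inequalities and absolute values in $A$ are pointwise, and $A_+$ is the cone of non-negative elements. A \emph{forecast} is an element of $A_+$ of mass one, and $\cP=\cP(G)$ is the set of forecasts. If $X\sim\mu$ and $Y\sim\nu$ are independent, then $XY\sim\mu\nu$. A function on $\cP$ is called \emph{continuous} if it is continuous on the simplex of forecasts supported in $S$, for each finite $S\subset G$.

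\begin{definition}
An \emph{entropy} is a continuous concave function $H:\cP\to[0,\infty)$ that vanishes on point masses.
\end{definition}

Concavity and non-negativity alone give, for forecasts $\mu,\nu$ and $t\in[0,1]$,
\begin{equation}\label{eq:dom}
\nu\ge t\mu\quad\Longrightarrow\quad H(\nu)\ge tH(\mu).
\end{equation}
Let $\mathcal L(x,a)\in[0,\infty)$ be a loss with $\inf_a\mathcal L(x,a)=0$ for each $x$. Then $H(\mu)=\inf_a\E_\mu\mathcal L(X,a)$ is an entropy. Indeed, it is concave and upper semicontinuous as an infimum of affine functions, and lower semicontinuous by \eqref{eq:dom}. The entropy of a real-valued proper scoring rule $s$ will always mean that of the normalized loss $s(x,\mu)-s(x,\delta_x)$. It is strictly concave if $s$ is strictly proper. Rules defined on larger classes of laws are covered by restriction to $\cP$.

\begin{definition}
Let $H$ be an entropy and $\bar H=\sup H\in[0,\infty]$. We call $H$
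\begin{enumerate}
\item \emph{composable} if $H(\mu\nu)=F(H(\mu),H(\nu))$ for some function $F$ and all $\mu,\nu\in\cP$,
\item \emph{additive} if this holds with $F(r,r')=r+r'$,
\item \emph{non-saturating} if $H(\mu)<\bar H$ and $H(\nu)<\bar H$ imply $H(\mu\nu)<\bar H$.
\end{enumerate}
\end{definition}

An entropy that does not attain its supremum is automatically non-saturating.

\begin{lemma}\label{lem:K}
Let $H\not\equiv0$ be a composable, non-saturating entropy. There is an increasing homeomorphism $\psi:[0,\bar H]\to[0,\infty]$ such that $K=\psi\circ H$ satisfies
\begin{enumerate}
\item[(K1)] $K(\mu\nu)=K(\mu)+K(\nu)$, and $K$ vanishes on point masses,
\item[(K2)] $K:\cP\to[0,\infty]$ is continuous,
\item[(K3)] $K((1-t)\mu+t\nu)\ge\min\{K(\mu),K(\nu)\}$ for $t\in[0,1]$,
\item[(K4)] if $K(\mu)>0$ and $\supp\mu\subset\supp\nu$, then $K(\nu)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
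Put $J=[0,\bar H)$ and $\nu_t=(1-t)1+t\nu$. If $H(\nu)>r$, the concave function $t\mapsto H(\nu_t)$ maps an initial interval homeomorphically onto $[0,r]$. Hence $F$ is defined and continuous on $J^2$. It maps $J^2$ into $J$, is associative and has unit $0$. In particular $H$ is invariant under translations on both sides, so concavity gives $H(\mu\nu)\ge\max\{H(\mu),H(\nu)\}$.

Suppose that $F(r,u)=u$ for some $r,u\in J$ with $r>0$. Choose $\nu$ with $H(\nu)>\max\{r,u\}$ and $t>0$ with $H(\nu_t)=r$. By associativity, $H(\nu_t^N)\le F(H(\nu_t^N),u)=u$ for all $N$. But $\nu_t^N$ is a mixture of powers of $\nu$, so $H(\nu_t^N)\ge(1-(1-t)^N)H(\nu)$, a contradiction. Thus $F(r,u)>u$ for $r>0$.

If $u<u'$ in $J$, the intermediate value theorem gives $u'=F(r,u)$ with $r>0$, and then $F(u',v)=F(r,F(u,v))>F(u,v)$. The same argument applies to the second variable. By Acz\'el's theorem there is a continuous strictly increasing $\psi:J\to\R$ that turns $F$ into addition. We have $\psi(0)=0$, and $\psi(J)=[0,\infty)$ because this interval is closed under addition. Setting $\psi(\bar H)=\infty$ gives (K1). The other properties follow from those of $H$ and \eqref{eq:dom}.
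\end{proof}

\paragraph{A Toy Example: Tracks on the Line.}
A track in $\R$ is determined by its increment $x$, and its signature is the power series $e^{xz}$. With the untruncated squared norm, the loss of \cite{BO} is the sum of the squares of the non-constant coefficients of $f(z)e^{xz}$. Here $f$, the inverse of the action, is a power series with $f(0)=1$, and the loss is finite exactly when $f$ lies in the Hardy space. Parseval's identity and Szeg\H{o}'s theorem give
\[
1+H(\mu)=\inf_f\int_0^{2\pi}|f(e^{i\vartheta})|^2\,\E_\mu e^{2X\cos\vartheta}\,\frac{d\vartheta}{2\pi}
=\exp\int_0^{2\pi}\log\E_\mu e^{2X\cos\vartheta}\,\frac{d\vartheta}{2\pi}.
\]
So $1+H$ is multiplicative. A geometric mean is strictly concave except between proportional functions, and the moment generating function on $[-2,2]$ determines $\mu$. Hence $H$ is strictly concave.

\section{Tracks and Their Quaternionic Developments}\label{sec:tracks}

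\paragraph{The Group of Tracks.}
Let $\Tracks$ be the set of continuous bounded variation paths in $\R^n$ started at $0$, modulo tree-like equivalence. This relation forgets the parametrization and cancels pieces that are exactly retraced. Concatenation, now written $xy$, makes $\Tracks$ a group with reversal as inverse \cite{HL}. The increment $\Delta:\Tracks\to\R^n$ is a homomorphism.

For any group $G$ we write $\bar\mu$ for the image of $\mu$ in the abelianization $G^{\ab}=G/[G,G]$. A time series is a product of straight segments, so shuffling its increments does not change its image in $\Tracks^{\ab}$.

We write $x_k\to x$ if these tracks have representatives on $[0,1]$ that converge uniformly and have bounded lengths. Concatenation respects this convergence. So do the signature and the solutions of linear differential equations \cite{FV}. A function $\Lambda$ on $\cP(\Tracks)$ is \emph{path-continuous} if $\Lambda(\sum_jp_jx_{j,k})\to\Lambda(\sum_jp_jx_j)$ whenever the finitely many weights $p_j$ are fixed and $x_{j,k}\to x_j$ for each $j$.

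\begin{lemma}\label{lem:stairs}
Let $T_k\subset\Tracks$ be the subgroup generated by the segments $2^{-k}e_1,\dots,2^{-k}e_n$.
\begin{enumerate}
\item Every track $x$ is a limit of tracks $x^{(k)}\in T_k$ whose increments depend only on $\Delta x$ and $k$.
\item A path-continuous function of $\mu$ that depends only on $\bar\mu$ depends only on the law of $\Delta X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Sample a Lipschitz representative at the times $0,1/k,\dots,1$, round the samples down to $2^{-k}\Z^n$, and join consecutive points by shortest lattice paths. These paths converge uniformly. Their lengths are at most $\sqrt n$ times the original length plus $nk2^{-k}$.

(2) Two forecasts with the same law of the increment can be written as $\sum p_jx_j$ and $\sum p_jy_j$ with $\Delta x_j=\Delta y_j$. The words $x_j^{(k)}$ and $y_j^{(k)}$ have the same exponent sum in each generator, so they agree in $\Tracks^{\ab}$. Now let $k\to\infty$.
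\end{proof}

\paragraph{Quaternionic Entropies.}
Let $\HH$ be the quaternions and $M:\R^n\to\operatorname{Im}\HH$ a linear map. The \emph{development} $U_M(x)$ is the terminal value of the solution of $dY=Y\,M(dx)$, $Y_0=1$. It is a continuous homomorphism from $\Tracks$ to the unit quaternions, and a linear function of the signature. For a time series with increments $v_1,\dots,v_l$ it equals $e^{Mv_1}\cdots e^{Mv_l}$. For a probability measure $\Pi$ on $\R^n$ with finite mean $\bar\theta$, put
\begin{equation}\label{eq:R}
R_{M,\Pi}(\mu)=\frac{\big|\E_\mu\big[e^{\langle\bar\theta,\Delta X\rangle}U_M(X)\big]\big|}
{\exp\int\log\E_\mu\big[e^{\langle\theta,\Delta X\rangle}\big]\,\Pi(d\theta)} .
\end{equation}

\begin{proposition}\label{prop:examples}
Let $M$ have rank at least $2$, let $p>1$, and suppose that $\Pi(\{0\})\ge1/p$. Then $1-R_{M,\Pi}^p$ is a path-continuous, composable, non-saturating entropy with $F(r,r')=r+r'-rr'$. It is not a function of the law of $\Delta X$.
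\end{proposition}
\begin{proof}
The quaternion norm is multiplicative, hence so is $R=R_{M,\Pi}$. It equals $1$ on point masses. It is continuous and path-continuous by dominated convergence. Write $\Pi=p^{-1}\delta_0+(1-p^{-1})\Pi'$. Then $R^p=|q|^p/y^{p-1}$, where $q$ is the expectation in the numerator of \eqref{eq:R} and $y$ is the denominator formed with $\Pi'$. Now $q$ is affine in $\mu$, and $y$ is concave as a geometric mean of affine functions. The function $|q|^p/y^{p-1}$ is jointly convex and non-increasing in $y$. So $R^p$ is convex, and in particular $R\le1$.

Finally take segments $x,x'$ whose increments are mapped by $M$ to orthogonal vectors of length $\pi/2$. Their developments anticommute, so $R(\frac12xx'+\frac12x'x)=0$ although the increment is deterministic. Thus $\bar H=1$, and non-saturation follows from multiplicativity.
\end{proof}

For $\Pi=\delta_0$ and $p=2$ the entropy is $1-|\E U_M(X)|^2$. It comes from the loss $|aU_M(x)-1|^2$, $a\in\HH$, which is the construction of \cite{BO} carried out in $\HH$ instead of the tensor algebra.

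\section{Commutators and Flat Directions}\label{sec:comm}
In this section $G$ is any group and $K$ satisfies (K1)--(K4). We write $[f,g]=fg-gf$ for $f,g\in A$. An element $h\in A$ of mass zero is \emph{flat} if $K(\mu+th)=K(\mu)$ whenever $t\in\R$ and $\mu,\mu+th\in\cP$.

\begin{lemma}
The set $W$ of flat elements is a two-sided ideal of $A$.
\end{lemma}
\begin{proof}
It is stable under scalars, and by (K1) under multiplication by group elements on either side. Let $h,h'\in W$ and let $\mu$ and $\nu=\mu+h+h'$ be forecasts. Choose $\beta\in\cP$ whose support contains those of $h$ and $h'$, and let $\delta\in(0,1)$. For large $N$, the alternating steps $(1-\delta)h/N$ and $(1-\delta)h'/N$ lead from $(1-\delta)\mu+\delta\beta$ to $(1-\delta)\nu+\delta\beta$ without leaving $\cP$. So $K$ agrees at these two points. Let $\delta\to0$.
\end{proof}

A \emph{probability polynomial} is a polynomial $p$ with non-negative coefficients and $p(1)=1$. For $\sigma\in\cP$, the forecast $p(\sigma)$ is a random walk with a random number of steps.

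\begin{proposition}\label{prop:key}
Let $\sigma\in\cP$ satisfy $K(\sigma)>0$, and $K(p(\sigma))<\infty$ for every probability polynomial $p$. Then $[\sigma,k]\in W$ for every $k\in A$ with $\supp k\subset\supp\sigma$.
\end{proposition}
\begin{proof}
After subtracting a multiple of $\sigma$ we may assume that $k$ has mass zero. Put $a=(1+\sigma)/2$, fix $\ell\ge1$ and let $b=a^\ell$. Then $|k|\le C_0b$ for some constant $C_0$. For a real polynomial $P=\sum P_{ij}z^iw^j$ define
\[
P\cdot k=\sum P_{ij}\,\sigma^ik\sigma^j .
\]
Put $u=1/(1+z)$ and $v=1/(1+w)$. Let $\cR$ be the algebra of rational functions $\tilde P(u,v)/(\tilde p(u)\tilde q(v))$, where $\tilde P,\tilde p,\tilde q$ are real polynomials and $\tilde p,\tilde q>0$ on $[0,1]$.

\emph{Step 1: a seminorm.}
Call a representation $r=P(z,w)/(p(z)q(w))$ of $r\in\cR$ \emph{good} if $p,q$ are probability polynomials and, for both signs,
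\begin{equation}\label{eq:good}
f_\pm:=p(\sigma)\,b\,q(\sigma)\pm P\cdot k\in\cP
\qquad\text{and}\qquad
K(f_\pm)\ge K\big(p(\sigma)\,b\,q(\sigma)\big)-1 .
\end{equation}
Let $B\subset\cR$ be the set of elements that have a good representation. It is symmetric. If we multiply numerator and denominator by $p_1(z)q_1(w)$ with probability polynomials $p_1,q_1$, then $f_\pm$ becomes $p_1(\sigma)f_\pm q_1(\sigma)$, and the representation stays good by (K1). So any two elements of $B$ have good representations with a common denominator, and $B$ is convex by (K3).

Fix a degree bound and a triple $(\tilde P_0,\tilde p_0,\tilde q_0)$ as in the definition of $\cR$. By P\'olya's theorem, for large $N$ all $N+1$ coefficients of $(1+z)^N\tilde p_0(u)$ and of $(1+w)^N\tilde q_0(v)$ are positive. Hence, for all triples in a neighbourhood, $r=\tilde P/(\tilde p\tilde q)$ can be written as $P/(pq)$ with the following properties. The polynomials $p,q$ are probability polynomials of degree $N$ with coefficients bounded away from zero. The polynomial $P$ has bounded coefficients and degree at most $N$ in each variable. Then
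\[
|P\cdot k|\le C_0\sum|P_{ij}|\,\sigma^ib\,\sigma^j\le C_1\,p(\sigma)\,b\,q(\sigma)
\]
with a uniform constant $C_1$. The forecasts $p(\sigma)bq(\sigma)$ lie in a compact subset of one simplex, and $K$ is finite on this subset. By (K2) there is a single $\delta>0$ such that $\delta r\in B$ for all these $r$.

Thus $B$ is absorbing, and its gauge $\|r\|=\inf\{t>0:r\in tB\}$ is a seminorm on $\cR$. Moreover,
\begin{equation}\label{eq:locbd}
\|\tilde P/(\tilde p\tilde q)\|\ \text{ is locally bounded in the coefficients, for bounded degrees.}
\end{equation}

\emph{Step 2: conjugation is an isometry.}
We claim that for every polynomial $g>0$ on $[0,1]$,
\begin{equation}\label{eq:iso}
\|g(u)\,r\|=\|g(v)\,r\|\qquad(r\in\cR).
\end{equation}
By P\'olya's theorem, $g(u)$ is a positive multiple of $g_1(z)/g_2(z)$ with probability polynomials $g_1,g_2$. If $r=P/(pq)$ is good, consider
\[
\frac{g(u)}{g(v)}\,r=\frac{g_1(z)\,P\,g_2(w)}{(pg_2)(z)\,(qg_1)(w)} .
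\]
Polynomials in $\sigma$ commute with each other and with $b$. So the elements attached to this representation by \eqref{eq:good} are $g_1(\sigma)f_\pm g_2(\sigma)$, and it is good by (K1). Exchanging $g_1$ and $g_2$ treats $g(v)/g(u)$. Hence multiplication by $g(u)/g(v)$ maps $B$ onto itself, which proves \eqref{eq:iso}.

\emph{Step 3: an analytic bound.}
Let $\lambda$ be a linear functional on $\cR$ with $|\lambda|\le\|\cdot\|$, and extend it complex-linearly. Its domain then contains the quotients with complex $\tilde p,\tilde q$ that have no zero in $[0,1]$, as one sees by multiplying by the conjugate polynomials. By \eqref{eq:locbd}, $\lambda$ is locally bounded on such quotients, uniformly in $\lambda$. Put
\[
\Gamma(\alpha,\beta)=\lambda\Big(\frac1{(1-\alpha u)(1-\beta v)}\Big),\qquad\alpha,\beta\in\C\setminus[1,\infty).
\]
The difference quotient of the argument between $\alpha$ and $\alpha'$ differs from its derivative by $\alpha'-\alpha$ times a quotient on which $\lambda$ is locally bounded. The same holds in $\beta$ and for all higher derivatives. So $\Gamma$ is holomorphic, and its Taylor coefficients at the origin are $\lambda(u^iv^j)$.

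Let $\Omega_\varepsilon$ be the $\varepsilon$-neighbourhood of $[0,1]$ in $\C$. For every polynomial $f$,
\begin{equation}\label{eq:cauchy}
\lambda(f(u,v))=\frac1{(2\pi i)^2}\oint_{\partial\Omega_\varepsilon}\oint_{\partial\Omega_\varepsilon}
f(\alpha,\beta)\,\Gamma(1/\alpha,1/\beta)\,\frac{d\alpha\,d\beta}{\alpha\beta}.
\end{equation}
Indeed, this holds on large circles by the Taylor expansion, and the contours can be shrunk within $\C\setminus[0,1]$. We use \eqref{eq:cauchy} to define $\lambda(f)$ for entire $f$. Since the bounds are uniform in $\lambda$, the Hahn--Banach theorem also gives, for real polynomials $f$,
\begin{equation}\label{eq:sup}
\|f\|\le C_\varepsilon\sup_{\Omega_\varepsilon\times\Omega_\varepsilon}|f| .
\end{equation}

\emph{Step 4: $\|u-v\|=0$.}
By \eqref{eq:cauchy}, the function $\Psi(t)=\lambda(e^{t(u-v)})$ is entire and
\[
|\Psi(t)|\le C_\varepsilon\exp\big(|\operatorname{Re}t|+2\varepsilon|t|\big)\qquad\text{for every }\varepsilon>0 .
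\]
For real $t$ let $g_N$ and $h_N$ be the Taylor polynomials of $e^{tu}$ and $e^{-tu}$. For large $N$ we have $g_N>0$ on $[0,1]$, so \eqref{eq:iso} and \eqref{eq:sup} give
\[
|\lambda(g_N(u)h_N(v))|\le\|g_N(v)h_N(v)\|\longrightarrow\|1\| .
\]
Hence $|\Psi|\le\|1\|$ on $\R$. The function $\Psi(t)e^{2i\varepsilon t}$ has exponential type and is bounded on $\R$ and on the positive imaginary axis. By the Phragm\'en--Lindel\"of principle it is bounded in both upper quadrants. It is therefore bounded by $\|1\|$ in the upper half-plane. Let $\varepsilon\to0$, and argue in the same way in the lower half-plane. By Liouville's theorem $\Psi$ is constant, so $\lambda(u-v)=\Psi'(0)=0$. As $\lambda$ was arbitrary, $\|u-v\|=0$.

\emph{Step 5: flatness.}
Let $\mu$ and $\nu=\mu+\tau[\sigma,k]$ be forecasts. Let $\delta\in(0,1)$ and $t=(1-\delta)\tau/\delta$. By Step~4, the function $4t(v-u)$ has a good representation $P/(pq)$. Here $\frac{1+z}2\,P\,\frac{1+w}2=t(z-w)p(z)q(w)$, so
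\[
af_+a=p(\sigma)\big(aba+t[\sigma,k]\big)q(\sigma),
\]
and therefore
\[
p(\sigma)\big((1-\delta)\nu+\delta\,aba\big)q(\sigma)=(1-\delta)\,p(\sigma)\mu\, q(\sigma)+\delta\,af_+a .
\]
Apply (K3), (K1) and \eqref{eq:good}, and subtract the finite number $K(p(\sigma))+K(q(\sigma))$. This gives
\[
K\big((1-\delta)\nu+\delta\,aba\big)\ge\min\big\{K(\mu),\ (\ell+2)K(a)-1\big\}.
\]
Let $\delta\to0$ and then $\ell\to\infty$. Since $K(a)>0$ by (K4), we get $K(\nu)\ge K(\mu)$. Exchanging $\mu$ and $\nu$ finishes the proof.
\end{proof}

\section{Composable Entropies on Groups}\label{sec:groups}
We extend a homomorphism $\rho:G\to\HH^\times$ linearly to $A$, so that $\rho(\mu)=\E_\mu\rho(X)$.

\begin{theorem}\label{thm:group}
Let $H$ be a composable, non-saturating entropy on a group $G$. Exactly one of the following holds.
\begin{enumerate}
\item $H(\mu)$ depends only on $\bar\mu\in\cP(G^{\ab})$.
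\item We have
\begin{equation}\label{eq:groupformula}
H(\mu)=g\Big(\frac{|\rho(\mu)|}{m(\bar\mu)}\Big)\qquad(\mu\in\cP).
\end{equation}
Here $\rho:G\to\HH^\times$ is a homomorphism with non-commutative image. The function $m:\cP(G^{\ab})\to(0,\infty)$ is continuous, concave and multiplicative, with $m(\bar x)=|\rho(x)|$ for $x\in G$. The function $g:[0,1]\to[0,\infty)$ is continuous and strictly decreasing.
\end{enumerate}
If $H$ does not attain its supremum, then the first case holds.
\end{theorem}
\begin{proof}
We may assume $H\not\equiv0$ and take $K$ from Lemma~\ref{lem:K}. Let $\fc$ be the kernel of $A\to\R[G^{\ab}]$. It is the ideal generated by the elements $[x,y]$, $x,y\in G$. If $\fc\subset W$, the first case holds.

Suppose that $H$ does not attain its supremum, so that $K$ is finite. Given $x,y\in G$, choose $\sigma\in\cP$ with $K(\sigma)>0$ and $y\in\supp\sigma$. Proposition~\ref{prop:key} applies to $\sigma$ and to $(\sigma+x)/2$ with $k=y$. Hence $[x,y]\in W$, and $\fc\subset W$.

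From now on suppose that $\fc\not\subset W$, so that $K$ takes the value $\infty$. Let $C$ be the set of non-negative multiples of forecasts with $K=\infty$. By (K3) it is a convex cone. By (K1), a product of elements of $A_+$ lies in $C$ if and only if one of the factors does. In particular every finite set lies in the support of some element of $C$, and $I=C-C$ is a two-sided ideal of $A$. Put
\[
Z=\{h\in A:\ [h,k]\in W\text{ for all }k\in A\}.
\]
This is a proper subspace of $A$ that contains $\R=\R1$.

\emph{Step 1: $W\subset I$ and $1\notin I$.}
If $h\in W$ and $\omega\in C\cap\cP$ has a large enough support, then $\omega+\varepsilon h\in C$ for small $\varepsilon>0$. So $h\in I$. Suppose that $c$ and $1+c$ both lie in $C$. If $N\varepsilon\ge1$, then $(1+\varepsilon c)^N$ is the sum of $1+c$ and an element of $cA_+$, so it lies in $C$. Hence $1+\varepsilon c\in C$ for every $\varepsilon>0$. This contradicts (K2) and $K(1)=0$.

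\emph{Step 2: every $h\notin Z$ satisfies an irreducible real quadratic equation modulo $I$.}
Choose $k$ with $[h,k]\notin W$, and $c\in C$ whose support contains those of $h$ and $k$. For all large $t$, with at most one exception, $f=h+tc$ is non-negative, has the same support as $c$, and satisfies $[f,k]\notin W$. The normalization of $f$ has $K>0$ by (K4). By Proposition~\ref{prop:key} there is therefore a non-zero polynomial $p$ with non-negative coefficients such that $p(f)\in C$. It is not constant, since $1\notin C$.

Choose $\varepsilon>0$ with $1+\varepsilon f\notin C$ and $p(-1/\varepsilon)\ne0$. Each monic irreducible real factor $q$ of $p$ either equals $z$ or is positive on $[0,\infty)$. By P\'olya's theorem, $(1+\varepsilon z)^Nq(z)$ has non-negative coefficients for large $N$. The product of these polynomials over all factors, with multiplicity, takes a value in $C$ at $f$. So $(1+\varepsilon f)^Nq(f)\in C$ for one factor $q$. Since $1+\varepsilon z$ is invertible modulo $p$ and $p(f)\in I$, we get $q(f)\in I$, and thus $q(h)\in I$.

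We have shown that each element outside $Z$ is annihilated modulo $I$ by an irreducible polynomial without positive roots. If $h$ were congruent to a real number $r$, we could apply this to $h+1-r$ and find $q(1)\in I$ with $q(1)\neq0$, contrary to Step~1. So the polynomial is quadratic. This also shows that $\R+I\subset Z$.

\emph{Step 3: $A/I\cong\HH$.}
By Step~1, $Z/I$ lies in the centre of $D=A/I$. By Step~2 there is $j\in D\setminus(Z/I)$ with $j^2=-1$. Suppose that $y\in Z/I$ is not real. The elements $1,d,d^2$ are linearly dependent for $d=y+tj$ with $t\ne0$, and by continuity also for $t=0$. After subtracting a real number we may thus assume $y^2\in\R$. Write $(y\pm j)^2\in\alpha_\pm(y\pm j)+\R$ with real $\alpha_\pm$. The sum of the two squares is real and $1,y,j$ are independent, so $\alpha_+=\alpha_-=0$. Then $jy\in\R$, so $y\in\R j$, a contradiction.

Hence $Z/I=\R$, and every non-real element of $D$ satisfies an irreducible quadratic equation. So $D$ is an algebraic division algebra over $\R$. If $\dim D\le2$, then $A=Z+\R h$ for some $h$, and all commutators would lie in $W$. By Frobenius' theorem $D\cong\HH$. Let $\rho:A\to\HH$ be the quotient map. The set $\rho(G)$ spans $\HH$, so it is not commutative.

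\emph{Step 4: $K(\mu)$ depends only on $(\bar\mu,\rho(\mu))$.}
We must show that $I\cap\fc\subset W$. For $f\in I\subset Z$ we have $f[x,y]=[fx,y]-[f,y]x\in W$, so $I\fc\subset W$. The ideal $\rho(\fc)$ is non-zero, hence equal to $\HH$. So $1=c+f$ with $c\in\fc$ and $f\in I$. If $h\in I\cap\fc$, then $h=hc+fh+[h,f]\in W$.

\emph{Step 5: the formula.}
Note that $K(\mu)<\infty$ whenever $\rho(\mu)\ne0$. We use two families of forecasts.

First, choose a linear map $\iota:\HH\to\fc$ with $\rho\circ\iota=\mathrm{id}$, and $\omega\in C\cap\cP$ with a large enough support. For some $r>0$ and all $|q|\le r$,
\begin{equation}\label{eq:omega}
\omega_q:=\omega+\iota(q)\in\cP,\qquad\overline{\omega_q}=\bar\omega,\qquad\rho(\omega_q)=q .
\end{equation}
Second, some element of $[G,G]$ is mapped to a unit quaternion other than $1$, and $0$ is a convex combination of the powers of this quaternion. So there is $\xi\in\cP$ with $\bar\xi=1$ and $\rho(\xi)=0$. Put $\xi_t=t1+(1-t)\xi$. By Step~4, $K(\xi_{tt'})=K(\xi_t)+K(\xi_{t'})$. By continuity, $K(\xi_t)=-\kappa\log t$ on $(0,1]$ for some $\kappa\ge0$.

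Suppose that $\bar\mu=\bar\nu$ and $|\rho(\mu)|=|\rho(\nu)|\ne0$. Put $q_N=r\rho(\mu)^{-N}\rho(\nu)^N$. By Step~4, $K(\mu^N\omega_{q_N})=K(\nu^N\omega_r)$. Since $K(\omega_q)$ is bounded on $|q|=r$, letting $N\to\infty$ gives $K(\mu)=K(\nu)$. If instead $|\rho(\nu)|=t|\rho(\mu)|$ with $0<t<1$, we compare $\nu$ with $\mu\xi_t$. It follows that $K(\mu)+\kappa\log|\rho(\mu)|$ depends only on $\bar\mu$, as long as $\rho(\mu)\ne0$. Since $K(\omega_q)\to\infty$ as $q\to0$, we have $\kappa>0$.

For $\mu=\sum_jp_jx_j$ with $p_1>0$, put $\mu^\circ=p_1x_1+\sum_{j>1}p_jx_j\xi$. Then $\overline{\mu^\circ}=\bar\mu$ and $\rho(\mu^\circ)=p_1\rho(x_1)\ne0$. Hence
\begin{equation}\label{eq:m}
m(\bar\mu):=p_1|\rho(x_1)|\,e^{K(\mu^\circ)/\kappa}
\end{equation}
is well defined, positive and continuous on $\cP(G^{\ab})$, and
\[
e^{-K(\mu)/\kappa}=|\rho(\mu)|/m(\bar\mu)
\]
whenever $\rho(\mu)\ne0$. This identity shows that $m$ is multiplicative and that $m(\bar x)=|\rho(x)|$. It extends to $\rho(\mu)=0$ by continuity along the segment from $\mu^\circ$ to $\mu$. So \eqref{eq:groupformula} holds with $g(t)=\psi^{-1}(-\kappa\log t)$.

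To see that $m$ is concave, take $\mu_0,\mu_1$ with $\rho(\mu_j)\neq0$. For small $\varepsilon>0$ put $q_j=\varepsilon m(\bar\mu_j)\rho(\mu_j)^{-1}$ and $\nu_j=\mu_j\omega_{q_j}$. Both forecasts have $e^{-K/\kappa}=\varepsilon/m(\bar\omega)$. Applying (K3) to $(1-t)\nu_0+t\nu_1$ gives
\[
\frac{\varepsilon\big((1-t)m(\bar\mu_0)+t\,m(\bar\mu_1)\big)}{m\big((1-t)\bar\mu_0+t\bar\mu_1\big)\,m(\bar\omega)}\le\frac{\varepsilon}{m(\bar\omega)},
\]
which is concavity. Finally, the two cases exclude each other. In the second case a forecast $\xi$ as above exists, and $H(\xi)=g(0)>g(1)=H(1)$ although $\bar\xi=1$.
\end{proof}

\begin{corollary}\label{cor:nogo}
On an infinite non-abelian group, no strictly concave entropy is composable. In particular, for $n\ge2$ no real-valued strictly proper scoring rule on $\Tracks$, or on the subgroup of piecewise linear tracks, has a composable entropy.
\end{corollary}
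\begin{proof}
Let $H$ be strictly concave and composable. For each $\mu$ there is $x$ with $x\mu\ne\mu$, and then $H(\frac12\mu+\frac12x\mu)>H(\mu)$. So $H$ does not attain its supremum and is non-saturating. Theorem~\ref{thm:group} gives $H(\frac12xy+\frac12yx)=H(xy)=0$ for all $x,y$, which contradicts strict concavity.
\end{proof}

\section{Additive Entropies for Vectors}\label{sec:vectors}
It remains to identify the commutative ingredients. For $\mu\in\cP(\Z^n)$ write $\hat\mu(\theta)=\E_\mu e^{\langle\theta,X\rangle}$.

\begin{proposition}\label{prop:LK}
Let $\Lambda:\cP(\Z^n)\to\R$ be continuous and concave, with $\Lambda(\mu\nu)=\Lambda(\mu)+\Lambda(\nu)$.
\begin{enumerate}
\item There are a unique $b\in\R^n$, positive semidefinite matrix $Q$, and measure $\Pi$ on $\R^n\setminus\{0\}$ with $\int\min\{|\theta|^2,|\theta|\}\,d\Pi<\infty$, such that
\[
\Lambda(\mu)=\langle b,\E X\rangle+\tfrac12\tr(Q\Cov X)+\int\log\E e^{\langle\theta,X-\E X\rangle}\,\Pi(d\theta).
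\]
\item If $e^\Lambda$ is concave, then $\Lambda(\mu)=\int\log\hat\mu\,d\Pi$ for a unique probability measure $\Pi$ on $\R^n$ with finite mean.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\gamma$ be uniform on $\{e_0=0,e_1,\dots,e_n\}$ and put $u_j=e^{\langle\theta,e_j\rangle}/((n+1)\hat\gamma(\theta))$. The map $\theta\mapsto(u_0,\dots,u_n)$ is a diffeomorphism from $\R^n$ onto the interior of the standard simplex $\Sigma$. It sends $0$ to the barycentre $o$. We use the coordinates $y_j=u_j-\frac1{n+1}$, $1\le j\le n$.

Let $\cS$ be the ring of quotients of polynomials on $\Sigma$ whose denominator is positive on $\Sigma$. Put $\fm=\{h\in\cS:h(o)=0\}$ and $\cU=\{f\in1+\fm:f>0\text{ on }\Sigma\}$. By P\'olya's theorem every polynomial in $\cU$ has the form $\hat\mu/\hat\gamma^N$. Hence every $f\in\cU$ has the form $\hat\mu/\hat\nu$, and we put $\Lambda(f)=\Lambda(\mu)-\Lambda(\nu)$. This is well defined and satisfies $\Lambda(ff')=\Lambda(f)+\Lambda(f')$. Passing to common denominators shows that it is concave on $\cU$.

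\emph{Step 1: the derivative.}
For a finite-dimensional $V\subset\fm$, the set $\cU\cap(1+V)$ is convex and open in $1+V$, so $\Lambda$ is locally Lipschitz there. Put $\phi(h)=\lim_{t\downarrow0}\Lambda(1+th)/t$ for $h\in\fm$. Since $(1+th)(1+tk)=1+t(h+k)+t^2hk$, the function $\phi$ is additive. It is also positively homogeneous, hence linear. The derivative of $\Lambda$ at $f$ in the direction $h$ is $\phi(h/f)$.

A concave function on an open convex set whose partial derivatives all exist is continuously differentiable \cite[Theorems 25.2 and 25.5]{Rock}. So for fixed $h\in\fm$, the number $\phi(h/f)$ is continuous in $f$ as $f>0$ ranges over a finite-dimensional subspace of $\cS$.

\emph{Step 2: positivity.}
Let $h\in\fm$. For small $t>0$, concavity gives $\phi(h/(1+th))\le\phi(h)$, that is, $\phi(h^2/(1+th))\ge0$. Hence $\phi(h^2)\ge0$. For $f\in\cS$ with $f>0$ and $t\ge0$, put $\chi(t)=\phi(h^2/(f^{-1}+t))$. By the continuity from Step~1,
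\[
\chi'(t)=-\phi\big(h^2/(f^{-1}+t)^2\big)\le0
\qquad\text{and}\qquad
\lim_{t\to\infty}t\chi(t)=\phi(h^2).
\]
So $\chi$ decreases to $0$, and $\phi(h^2f)=\chi(0)\ge0$.

\emph{Step 3: a measure.}
By the Riesz theorem and polarization, there is a positive semidefinite matrix of finite signed measures $\Pi_{ij}$ on $\Sigma$ with $\phi(y_iy_jf)=\int f\,d\Pi_{ij}$ for $f\in\cS$. They satisfy $y_k^2\,\Pi_{ij}=y_iy_j\,\Pi_{kk}$. So on $\Sigma\setminus\{o\}$ we have $\Pi_{ij}=y_iy_j\Pi$, where $\Pi=|y|^{-2}\sum_k\Pi_{kk}$. Every $h\in\fm$ equals $\langle\nabla h(o),y\rangle+\sum y_iy_jh_{ij}$ with $h_{ij}\in\cS$. Thus $\phi(h)=\cD h$, where
\[
\cD h=\sum_j\phi(y_j)\,\partial_jh(o)+\frac12\sum_{i,j}\Pi_{ij}(\{o\})\,\partial_i\partial_jh(o)
+\int_{\Sigma\setminus\{o\}}\big(h-\langle\nabla h(o),y\rangle\big)\,d\Pi .
\]
The functional $\cD$ is continuous on the functions in $C^2(\Sigma)$ that vanish at $o$. Hence, for $f\in\cU$,
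\[
\Lambda(f)=\int_0^1\phi\Big(\frac{f-1}{1+t(f-1)}\Big)\,dt=\cD\log f .
\]

\emph{Step 4: the boundary.}
Let $\supp\mu\subset\supp\gamma^N$. Then $P=\hat\mu/\hat\gamma^N$ is a non-negative polynomial on $\Sigma$, and for $\delta>0$,
\[
\Lambda\Big(\frac{\mu+\delta\gamma^N}{1+\delta}\Big)-N\Lambda(\gamma)=\cD\log\frac{P+\delta}{1+\delta}.
\]
Let $\delta\to0$. Near $o$ the logarithms converge in $C^2$. Away from $o$ the measure $\Pi$ is finite, and $\log(P+\delta)$ converges monotonically. The left side has a finite limit. So $\log P$ is $\Pi$-integrable away from $o$, and $\Lambda(\mu)-N\Lambda(\gamma)=\cD\log P$.

Taking $N=1$ and $\mu=\delta_{e_j}$ shows that every $\log u_j$ is integrable away from $o$. Hence $\Pi$ gives no mass to $\partial\Sigma$, and $\theta_j=\log u_j-\log u_0$ is integrable away from $o$. The case $j=0$ also gives $\Lambda(\gamma)=\cD\log\hat\gamma$. Therefore $\Lambda(\mu)=\cD\log\hat\mu$, first for $\mu$ supported in the positive orthant and then, by additivity, for all $\mu$. The function $\log\hat\mu-\langle\theta,\E X\rangle$ has gradient $0$ and Hessian $\Cov X$ at $\theta=0$. Writing $\cD$ in the coordinates $\theta$ gives the formula in (1).

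For uniqueness, note that any such formula yields
\[
\phi(h)=\langle b,\nabla_\theta h(0)\rangle+\tfrac12\tr\big(Q\nabla_\theta^2h(0)\big)+\int\big(h-\langle\nabla_\theta h(0),\theta\rangle\big)\,d\Pi .
\]
The functions $h=|y|^4f$, $f\in\cS$, determine $\Pi$. Then $h=y_iy_j$ and $h=y_j$ determine $Q$ and $b$.

(2) If $e^\Lambda$ is concave on $\cP(\Z^n)$, it is concave on $\cU$, so $0<e^{\Lambda(f)}\le1+\phi(f-1)$ for $f\in\cU$. Thus $f\mapsto f(o)+\phi(f-f(o))$ is a positive unital functional on $\cS$, given by a probability measure $\Pi$ on $\Sigma$. The end of Step~3 and Step~4 apply with $\cD h=\int h\,d\Pi$. By (1), $\Pi$ is unique away from $0$, and its total mass is one.
\end{proof}

\section{Composable Entropies for Tracks}\label{sec:main}

\begin{theorem}\label{thm:tracks}
Let $H$ be a path-continuous entropy on tracks in $\R^n$.
\begin{enumerate}
\item If $H$ is composable and non-saturating, exactly one of the following holds.
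\begin{enumerate}
\item $H$ depends only on the law of $\Delta X$.
\item $H=g\circ R_{M,\Pi}$, where $M:\R^n\to\operatorname{Im}\HH$ is linear of rank at least $2$, $\Pi$ is a probability measure on $\R^n$ with finite mean, and $g$ is continuous and strictly decreasing on $[0,1]$.
\end{enumerate}
\item $H$ is additive if and only if
\[
H(\mu)=\tfrac12\tr(Q\Cov\Delta X)+\int\log\E e^{\langle\theta,\Delta X-\E\Delta X\rangle}\,\Pi(d\theta)
\]
for a positive semidefinite $Q$ and a measure $\Pi$ on $\R^n\setminus\{0\}$ with $\int\min\{|\theta|^2,|\theta|\}\,d\Pi<\infty$. The pair $(Q,\Pi)$ is unique, and every such pair occurs.
\end{enumerate}
\end{theorem}
\begin{proof}
We first note that Proposition~\ref{prop:LK} holds on $\cP(\R^n)$ for functionals that are also continuous in the positions of the atoms. Indeed, it applies on each lattice $2^{-k}\Z^n$. By uniqueness on $\Z^n$ the parameters do not depend on $k$, and both sides of the formulas are continuous in the positions.

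(1) We apply Theorem~\ref{thm:group}. In its first case, Lemma~\ref{lem:stairs} gives (a). In its second case, $R(\mu)=|\rho(\mu)|/m(\bar\mu)=g^{-1}(H(\mu))$ is path-continuous. With the forecasts from \eqref{eq:omega} and $0<|q|\le r$,
\[
\frac{R(\frac12\omega_q+\frac12x\,\omega_r)}{R(\frac12\omega_q+\frac12x\,\omega_0)}=\frac{|q+r\rho(x)|}{|q|}.
\]
So $|q+r\rho(x)|^2$ is continuous in $x$. Comparing $q$ with $-q$ shows that $\rho$ is continuous. By \eqref{eq:m}, $m(\bar\mu)$ is then path-continuous, so it depends only on the law of $\Delta X$. Proposition~\ref{prop:LK}(2), applied to $\log m$, gives a probability measure $\Pi$ with finite mean $\bar\theta$ such that
\[
m(\bar\mu)=\exp\int\log\E_\mu e^{\langle\theta,\Delta X\rangle}\,\Pi(d\theta).
\]
In particular $|\rho(x)|=m(\bar x)=e^{\langle\bar\theta,\Delta x\rangle}$.

The map $U=\rho/|\rho|$ is a continuous homomorphism into the unit quaternions. On the segments $te_j$ it is a one-parameter group $e^{tM_j}$ with $M_j\in\operatorname{Im}\HH$. Put $Me_j=M_j$. Then $U=U_M$ on each $T_k$, and hence everywhere by Lemma~\ref{lem:stairs}. The image is not commutative, so $M$ has rank at least $2$. Thus $R=R_{M,\Pi}$, which is (b). The forecast at the end of the proof of Proposition~\ref{prop:examples} shows that (a) and (b) exclude each other.

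(2) An additive entropy is either zero or unbounded. By Theorem~\ref{thm:group} and Lemma~\ref{lem:stairs} it depends only on the law of $\Delta X$. Proposition~\ref{prop:LK}(1) applies, and $b=0$ because $H$ vanishes on point masses. Conversely, the covariance term and the integrand are additive entropies. The integrand is $O(\min\{|\theta|^2,|\theta|\})$ uniformly over forecasts with bounded increments, which gives both kinds of continuity.
\end{proof}

\begin{corollary}\label{cor:rot}
There is a path-continuous, composable, non-saturating entropy on tracks in $\R^n$ that is invariant under $SO(n)$ and is not a function of the law of $\Delta X$ if and only if $n\in\{2,3\}$.
\end{corollary}
\begin{proof}
Such an entropy has the form (b), so $n\ge2$. We have $H(\frac12xy+\frac12yx)=0$ exactly when $U_M(x)$ and $U_M(y)$ commute. This holds for all $y$ and all segments $x$ parallel to $v$ exactly when $Mv=0$. Hence $\ker M$ is a proper $SO(n)$-invariant subspace. It is therefore zero, and $n\le3$.

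Conversely, for $n\in\{2,3\}$ let $M$ be an isometry. A rotation of the track conjugates $U_M$ by a fixed unit quaternion, so $1-|\E U_M(X)|^2$ is invariant.
\end{proof}

\begin{remark}
For $n\ge2$, the entropy of \cite{BO} with the squared norm, truncated at any level at least two, is not composable. It dominates the variance of $\Delta X$, so it is unbounded. It is positive on $\frac12xy+\frac12yx$ for non-parallel segments $x,y$, because the two signatures first differ at level two. By Theorem~\ref{thm:group} a composable entropy cannot have both properties.
\end{remark}

\begin{remark}
Concavity is essential. The sum of the coordinates $1212$ and $2121$ of the logarithm of the expected signature, a combination of signature cumulants \cite{BOcum}, is additive. This follows from the Baker--Campbell--Hausdorff formula, since the functional vanishes on commutators. It is non-zero on $\frac12(1+x)$ for every planar loop $x$ with non-zero signed area.
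\end{remark}

\begin{remark}
We have not classified the saturating entropies. An example is $\min\{H,\frac12\}$ with $H$ from Proposition~\ref{prop:examples}; it is composable and of neither form (a) nor (b). Corollary~\ref{cor:nogo} does not assume non-saturation, so it covers such entropies as well. Within case (a) we have listed only the additive entropies. Within case (b), Proposition~\ref{prop:examples} gives a sufficient condition on $(g,\Pi)$ for concavity, and we have not determined all admissible pairs.
\end{remark}

\appendix
\section{Classical Theorems}\label{app}

\paragraph{P\'olya's theorem \cite[Theorem 56]{HLP}.}
If a real homogeneous polynomial $f(u_0,\dots,u_n)$ is positive on the standard simplex, then for all large $N$ every monomial of the appropriate degree has a positive coefficient in $(u_0+\dots+u_n)^Nf$. In particular, if $q$ is a polynomial that is positive on $[0,\infty)$ and $\varepsilon>0$, then $(1+\varepsilon z)^Nq(z)$ has positive coefficients for large $N$.

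\paragraph{Acz\'el's theorem \cite{CP}.}
Let $J$ be a non-trivial real interval and let $F:J^2\to J$ be continuous, associative and strictly increasing in each variable. Then $\psi(F(r,r'))=\psi(r)+\psi(r')$ for a continuous strictly increasing $\psi:J\to\R$.

\paragraph{Frobenius' theorem \cite[Theorem 13.12]{Lam}.}
An associative real division algebra in which every element is algebraic over $\R$ is isomorphic to $\R$, $\C$ or $\HH$.

\paragraph{Szeg\H{o}'s theorem \cite{GS}.}
Let $w$ be a positive continuous function on the unit circle with normalized arc length. The infimum of $\int|f|^2w$ over functions $f$ in the Hardy space with $f(0)=1$ is $\exp\int\log w$. If $w$ is even, it suffices to use $f$ with real coefficients.

\end{document}
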